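# How Much Free Data Does Copyright Protection Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chu, Song and Yang call a model copyright-protected if its loss on copyrighted training data exceeds its loss on other data. The aim is to learn from the whole corpus without favoring the copyrighted part. We measure this gap against held-out text, and ask how many free (licensed or public-domain) documents the aim requires. Let $m(\epsilon)$ be the number of documents needed for excess risk $\epsilon$ on every distribution when no protection is required.

For every bounded loss and every model class, a protected learner that stays inside the class needs $m(5\epsilon)$ free documents, up to a logarithmic factor. So no training objective does much better than deleting the copyrighted data. The answer changes if the learner may add a table of logit biases. For language models whose loss per document is of order $B$, any training algorithm can then be made protected on every distribution using only $O(1+\epsilon\, m(\epsilon)/B)$ free documents. We prove a lower bound of the same form. The impossibility result and the construction rest on a single inequality for the Dirichlet distribution. For softmax regression we also find the exact asymptotic price of protection.

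## 1 Introduction

Language models are trained on corpora that mix copyrighted works with text that may be used freely. One way to protect the copyrighted works is to intervene during decoding [VKB23]. Chu, Song and Yang [CSY23] proposed to intervene during training instead. They ask that the average loss on copyrighted data exceed the average loss on other data by a margin $\tau$, and they add an inverse-loss penalty to encourage this. Their results concern the optimization of the penalized objective for softmax regression.

Their motivation raises a statistical question that they leave open. Can a model benefit from copyrighted data while being no better on that data than on unseen text? Deleting the copyrighted data gives protection, but then all learning must come from the free documents. A cleverer method might learn from everything and push all of its overfitting onto a small free corpus. In private learning, a small public sample can indeed make impossible tasks possible [ABM19].

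We answer this question with three contributions.

1. **Inside a fixed model class, overfitting cannot be moved** (Theorem 9). A protected learner with $n_2$ free documents, out of $n$ in total, is matched within a factor 5 in excess risk by an ordinary learner with $O(n_2\log(1+n/n_2))$ documents. The learner may treat the free data in any way it likes.
2. **With a table of logit biases, it can be moved** (Theorems 11 and 12). Our method, *Exposure Transfer*, wraps one run of any training algorithm. It is protected on every distribution and needs only about an $\epsilon/B$ fraction of the data to be free. For a softmax class with $d$ parameters, the free data required falls from $\widetilde\Theta(d/\epsilon)$ documents to $\widetilde\Theta(d/B)$ (Section 7).
3. **For softmax regression, the price is exact** (Theorem 13). If the source uses $d_0$ of the model's $d$ parameters, then protection asymptotically wastes a fraction $d_0/d$ of the copyrighted data.

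The main difficulty is that the learner can overfit the free documents without any constraint. We must show that this never pays, for a class about which nothing is known. Lemma 7 does so. The same lemma shows that every distribution-free learner that stays inside its class has generalization gap at most a constant times its worst-case excess risk (Theorem 10). This fact lets Exposure Transfer work with an arbitrary training algorithm.

## 2 Related Work

**Copyright protection.** Near access-freeness [VKB23] compares a model with one trained without the work. Cohen [Coh25] shows its limits and gives a clean-room definition, and [HHY+26] develops a practical decoder. We study the loss-based definition of [CSY23]. The same loss gap drives the basic membership inference attack [YGFJ18].

**The need to fit training data.** Feldman [Fel20] shows that long-tailed classification requires fitting training labels. Cheng, Duchi and Kuditipudi [CDK22] compute the cost of not fitting in linear regression. Information-theoretic bounds appear in [BBF+21, FKL25]. These works treat particular models, and none exempts part of the sample from the constraint. For general losses, [SSSS10] derives generalization from learnability with a polynomial loss in sample size. Theorem 10 loses only a constant factor in the one-sided expected gap.

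**Public data.** Lower bounds for differentially private learning with public data are known for VC classes [ABM19] and for specific estimation and convex problems [LLHR24, STU25]. Theorem 9 covers every class, and it assumes only an inequality between two expected losses.

**Techniques.** Lemma 4 is a Dirichlet form of the fingerprinting lemma [BUV14, SU17]. Running a learner on a resampled data set is a known device in privacy lower bounds [BFTT19]. Theorem 13 uses the integration by parts behind the van Trees inequality [GL95] and the score attack [CWZ23]. To our knowledge, Lemma 7 and Exposure Transfer are new.

## 3 Preliminary

Section 3.1 fixes notation and Section 3.2 states the problem.

### 3.1 Notations

Logarithms are natural. Let $Z$ be a countable set of documents, $\mathcal H$ a class of models, and $\ell:\mathcal H\times Z\to[0,B]$ a loss. For a summable vector $\mu\in\mathbb R^Z$, write
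$$\ell(h,\mu):=\sum_z\mu(z)\ell(h,z),\qquad |\mu|:=\sum_z\mu(z).$$
For a distribution $D$, let $L^*(D):=\inf_{h\in\mathcal H}\ell(h,D)$. The *missing mass* after $j$ draws is
$$U_j(D):=\sum_z D(z)(1-D(z))^j .$$
Under *log loss*, models are distributions on $Z$ and $\ell(h,z)=-\log h(z)$.

### 3.2 Problem Definition

The corpus consists of $n_1$ copyrighted documents $S_1$ and $n_2$ free documents $S_2$, with $n=n_1+n_2$. All are drawn independently from an unknown $D$. This models licensing a random part of a corpus, and it matches the random split in the experiments of [CSY23]. Let $N_1,N_2\in\mathbb R^Z$ be the count vectors of $S_1,S_2$. A *learner* is a randomized map from $(S_1,S_2)$ to a model $h$.

**Definition 1 (Accuracy).** The excess risk of a learner is $\mathrm{exc}(D):=\mathbb E\,\ell(h,D)-L^*(D)$. The learner is *$\epsilon$-accurate* if $\mathrm{exc}(D)\le\epsilon$ for all $D$. It is *proper* if it always outputs a member of $\mathcal H$.

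Let $m(\epsilon)$ be the least sample size of a proper $\epsilon$-accurate learner. Under log loss, let $m^+(\epsilon)\le m(\epsilon)$ be the least sample size when any distribution may be output. Neither quantity involves protection.

**Definition 2 (Exposure).** The *exposure* of the copyrighted data is
$$\Gamma(D):=\mathbb E\,[\,n_1\ell(h,D)-\ell(h,N_1)\,].$$
The learner is *$\tau$-protected on $D$* if $\Gamma(D)\le-n_1\tau$. It is *protected* if $\Gamma(D)\le0$ for all $D$.

This is the definition of [CSY23], taken in expectation and with the reference documents held out. Holding them out matters. Otherwise ordinary training meets the definition with $\tau=0$ by symmetry, however much it memorizes.

When $D$ is a point mass, $\Gamma(D)=0$ for every learner. So a positive margin has to depend on $D$. Ours will be proportional to the missing mass.

## 4 Methodology: Resampling and Exposure Transfer

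Section 4.1 gives an accounting identity that every learner obeys. Section 4.2 gives a learner designed around it.

### 4.1 Resampled Corpora

**Definition 3.** Fix a distribution $D$ and a number $a>0$. Draw independent variables $X_z\sim\mathrm{Gamma}(aD(z),1)$ and set $Q:=X/|X|$. A *resampled corpus* consists of documents drawn independently from $Q$. We write $N^{(k)}$ for the count vector of the first $k$ draws.

The distribution $Q$ is Dirichlet with mean $D$. It describes a source in which roughly $a$ works happen to be popular.

**Lemma 4 (Balance identity).** Run any learner on a resampled corpus. Then
$$(a+n_2)\,\mathbb E\,\ell(h,Q)+\mathbb E\,\Gamma(Q)=a\,\mathbb E\,\ell(h,D)+\mathbb E\,\ell(h,N_2).$$

The proof is in Appendix A. When the exposure is at most zero, a low loss on $Q$ must come from a low loss on $D$ or from a low loss on the free documents. Everything depends on how much the last term can contribute.

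### 4.2 Exposure Transfer

Consider log loss, and suppose that $0<B_0\le\ell(h,z)\le B$ on $\mathcal H\times Z$. For example, take documents of length $L$ and next-token probabilities confined to a closed subinterval of $(0,1)$. Then $B_0$ and $B$ are both of order $L$.

**Definition 5 (Exposure Transfer).** Let $\mathcal A_0$ be a proper learner that uses $m\le n_1$ documents, and fix any $h_0\in\mathcal H$. Set
$$g:=B_0/2,\qquad r:=\lceil 4B/B_0\rceil,\qquad k:=n_2-r,\qquad \kappa:=gk/(2n_1).$$

1. Let $F$ be the set of the first $k$ free documents. Call the other $r$ free documents *probes*.
2. If some probe lies outside $F$, let $h$ be the output of $\mathcal A_0$ on the first $m$ copyrighted documents, and set $s(z):=e^{g}h(z)$ for $z\in F$.
3. Otherwise let $h:=h_0$, and set $s(z):=e^{g-B_0}$ for $z\in F$.
4. For $z\notin F$, set $s(z):=e^{-\kappa N_1(z)}h(z)$.
5. Output $q:=s/|s|$.

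The penalty in Step 4 cancels the exposure created by training. It hurts accuracy only to the extent that documents recur. But recurring documents also tend to land in $F$, where the bonus repays the cost.

The vectors $s$ and $h$ differ only on documents in the corpus. So the next-token probabilities of $q$ can be computed exactly from those of $h$ and a prefix tree of corrections.

## 5 Properties of the Overfitting Functional $\Phi$

This section bounds the last term of Lemma 4 for proper learners.

**Definition 6.** For a fixed $D$, define
$$\Phi(\mu):=\sup_{h\in\mathcal H}\big(L^*(D)\,|\mu|-\ell(h,\mu)\big),\qquad \psi:=\mathbb E\,\Phi(Q)=L^*(D)-\mathbb E\,L^*(Q).$$

Thus $\psi$ is the amount the class could gain if it knew which works are popular.

**Lemma 7 (Key inequality).** If $k\ge1$ and $a\ge2^{13}k$, then
$$\mathbb E\,\Phi\big(\tfrac a2D+N^{(k)}\big)\le\tfrac a2\,\psi .$$

A direct use of Jensen's inequality gives only $\mathbb E\,\Phi(aD+N^{(k)})\le(a+k)\psi$, which is too weak to be useful. Lemma 7 doubles the weight of the sample relative to $D$. The reason this is possible is that $Q$ contains works that are much more popular than a typical sampled one. A class that can exploit the sample can exploit those works even more. The proof is in Appendix B.

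**Lemma 8.** Let $n_2\ge1$ and $a\ge2^{13}n_2$. Run a proper learner on a resampled corpus, and let $e:=\mathbb E\,\ell(h,D)-L^*(D)\ge0$. Then
$$\tfrac a2\,(e+\psi)\le(a+n_2)\,\mathbb E\,\mathrm{exc}(Q)+\mathbb E\,\Gamma(Q).$$

The proof is in Appendix C.

## 6 Learning and Copyright Protection Guarantees

Section 6.1 treats proper learners, Section 6.2 treats arbitrary language models, and Section 6.3 treats softmax regression.

### 6.1 Proper Learners Gain Little from Copyrighted Data

**Theorem 9.** Fix any class $\mathcal H$ and any bounded loss. If a proper learner with $n_2\ge1$ free documents is $\epsilon$-accurate and protected, then
$$m(5\epsilon)\le1+2^{14}\,n_2\log(1+n/n_2).$$
Conversely, $n_2=m(\epsilon)$ free documents suffice, by deleting $S_1$.

The theorem applies to any objective that only changes the weights of a fixed architecture. This includes gradient ascent on $S_1$ and the penalty of [CSY23]. For the latter, write $\ell_1,\ell_2$ for the total losses on the two parts. The unregularized objective has gradient
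$$\tfrac12(1-2\gamma_c/\ell_1^2)\nabla\ell_1+\tfrac12\nabla\ell_2 .$$
At the target value $\ell_1=\sqrt{2\gamma_c}$ used in [CSY23], the copyrighted data receives weight zero. Theorem 9 shows that no other objective can do much better.

**Theorem 10.** Fix any class and any bounded loss. Let a proper $\epsilon$-accurate learner use $m\ge1$ documents, with count vector $N$. Then for every $D$,
$$\mathbb E\,[\,m\,\ell(h,D)-\ell(h,N)\,]\le2^{14}\,\epsilon m .$$

Both theorems are proved in Appendix C.

### 6.2 Exposure Transfer Is Accurate and Protected

**Theorem 11.** In the setting of Section 4.2, let $\mathcal A_0$ be any proper $\epsilon$-accurate learner that uses $m\le n_1$ documents. Suppose that
$$2r\,\big(1+2^{20}\epsilon m/B_0\big)\le n_2\le\epsilon\,e^{B_0/2}.$$
Then Exposure Transfer is $2\epsilon$-accurate and protected. Moreover, on every $D$ it is $\tau$-protected with
$$\tau=\frac{B_0\,n_2}{16\,n_1}\,U_{n_2}(D).$$

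The upper limit on $n_2$ is exponential in the document length. The large constant comes from Theorem 10. If the total generalization gap of $\mathcal A_0$ is known to be at most $\Gamma_0\ge 0$, then $n_2\ge r\max\{2,\,96\Gamma_0/B_0\}$ can replace the lower limit. The proof is in Appendix D.

**Theorem 12.** Consider log loss with $\ell\le B$ on $\mathcal H\times Z$, and let $0<\epsilon\le B$. Take any $\epsilon$-accurate learner that has $n_2\ge1$ free documents and may output any distribution.

- **Part 1.** If the learner is protected, then $n_2=\Omega\big(\epsilon\,m^+(3\epsilon)/(B\log(1+n))\big)$.
- **Part 2.** If $|Z|\ge2n_2$ and $\Gamma(D)\le-K\,U_{n_2}(D)$ for all $D$, then $K\le16Bn_2$.

Suppose $B=O(B_0)$. Then Part 2 shows that the margin in Theorem 11 is optimal up to a constant. Part 1 shows that the number of free documents is optimal up to a logarithm whenever $m^+$ and $m$ have the same order. The proof is in Appendix E.

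### 6.3 The Exact Price in Softmax Regression

The lower bounds above use sources in which documents recur. We now turn to well-specified sources, where they need not.

Let $Z=[V]$, and let $A\in\mathbb R^{V\times d}$ be such that $[A,\mathbf 1]$ has rank $d+1$. Let $f(x):=\mathrm{softmax}(Ax)$, and use log loss with $\mathcal H=\{f(x):\|x\|_2\le2R\}$. The source is $f(x)$, where $\|x\|_2\le R$ and $x$ lies in a known subspace of dimension $d_0\ge1$.

**Theorem 13.** Let $n\to\infty$ with $n_1/n\to\varphi\in(0,1)$, and fix a real number $\Gamma\le\varphi d_0$. Among proper learners with exposure at most $\Gamma+o(1)$ uniformly over these sources, the minimax excess risk is
$$\frac{1+o(1)}{n}\left(\frac{d_0}2+\frac{(\varphi d_0-\Gamma)^2}{2\varphi\,(d-\varphi d_0)}\right).$$

A margin $\tau$ corresponds to $\Gamma=-n_1\tau$. At $\Gamma=0$ the risk is asymptotic to
$$\frac{d_0}{2\,(n-n_1d_0/d)} .$$
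If $d=d_0$, this is exactly the risk of deleting $S_1$. If $d\gg d_0$, protection is almost free.

The error terms depend on $A$ only through $d$, its row norms, and a lower bound on the Fisher information. So $V$ may grow faster than $n^2$, and then the corpus has no repeated document with high probability. The proof is in Appendix F.

## 7 Example

We give a softmax class that separates Theorems 9 and 11. A document is a pair $(i,y)$ consisting of a topic $i\in[d]$ and a string $y\in\{0,1\}^L$. The models are
$$h_\theta(i,y)=\theta_i2^{-L},$$
where $\theta$ is a probability vector with entries in $[1/(2d),2/d]$. We may take $B_0=\log(d/2)+L\log2$ and $B=B_0+\log4$. For $d\ge2$ and small $\epsilon$, both $m(\epsilon)$ and $m^+(\epsilon)$ are $\Theta(d/\epsilon)$, as we now check.

**Upper bound.** Let $p$ and $\hat p$ be the true and empirical topic frequencies. Let $\theta^*$ minimize the risk, let $\theta$ minimize the empirical risk, and put $u_i:=\log(\theta_i/\theta_i^*)$.

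Optimality of $\theta^*$ gives $\sum_ip_i(e^{u_i}-1)\le0$. Also $e^u-1-u\ge u^2/4$ for $u\ge-\log4$. So the excess risk $\Delta=-\sum_ip_iu_i$ is at least $\frac14\sum_ip_iu_i^2$.

Optimality of $\theta$ gives $\Delta\le\sum_i(\hat p_i-p_i)u_i$. By Cauchy–Schwarz, $\Delta\le4\sum_i(\hat p_i-p_i)^2/p_i$. With $m$ documents this has mean at most $4d/m$.

**Lower bound.** Take sources in $\mathcal H$, so that the strings carry no information. Estimating a near-uniform distribution on $d$ symbols from $m\ge d$ samples has total variation error $\Omega(\sqrt{d/m})$, by Assouad's lemma [Tsy09]. Pinsker's inequality then gives excess risk $\Omega(d/m)$.

**Consequence.** Take $L\ge C\log(d/\epsilon)$ for a large constant $C$, and $n_1\ge4d/\epsilon$. A protected proper learner needs $\Omega(d/(\epsilon\log n))$ free documents. Exposure Transfer needs $O(1+d/B)$, and every protected learner needs $\Omega(d/(B\log n))$. So about one nat of free text per parameter suffices, whatever the target accuracy.

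## 8 Conclusion

Whether a protected model can learn from copyrighted data depends on having capacity that its benchmark does not use. Without such capacity, deletion is optimal up to a logarithmic factor for every loss and architecture. With a table of biases, a small free corpus absorbs all of the overfitting.

These results concern an expected average loss. Exposure Transfer stores the documents that it suppresses, and it may still fit particular works well. Theorem 11 therefore does not give protection against extraction. The lower bounds do apply to every stronger requirement that implies Definition 2. We have not optimized the constants, and we do not know whether the logarithm in Theorem 9 is necessary.

# Appendix

**Road map.** Appendix A collects basic facts and proves Lemma 4. Appendix B proves Lemma 7. Appendix C treats proper learners. Appendix D analyzes Exposure Transfer, and Appendix E proves the corresponding lower bounds. Appendix F treats softmax regression.

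## A Preliminary

**Fact 14 ([Fer73, BM73]).** In the setting of Definition 3, the following hold.

- **Part 1.** The total $|X|$ has law $\mathrm{Gamma}(a,1)$ and is independent of $Q$.
- **Part 2.** Given the first $k$ draws, $Q$ has mean $(aD+N^{(k)})/(a+k)$.
- **Part 3.** The draws can be generated as follows. With probability $a/(a+i)$, draw $i+1$ is a fresh sample from $D$. Otherwise it copies a uniformly chosen earlier draw.

We call the choices in Part 3 the *pattern*. Its law does not depend on $D$, and it is independent of the fresh samples. Let $T$ be the number of fresh samples among $n$ draws. Then $T-1$ is a sum of independent Bernoulli variables, and
$$\mathbb E[T-1]=\sum_{i=1}^{n-1}\frac a{a+i}\le\lambda:=a\log(1+n/a).\tag{1}$$

**Fact 15.** The functional $\Phi$ has the following properties.

- **Part 1.** It is convex and positively homogeneous, and $\Phi(D)=0$.
- **Part 2.** For $c\ge0$, we have $\Phi(\mu+cD)\le\Phi(\mu)$.
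- **Part 3.** If a random $\mu$ has mean $cD$ with $c\ge0$, then $\mathbb E\,\Phi(\mu)\ge0$.

*Proof.* The functional $\Phi$ is a supremum of linear functionals, and $\Phi(D)=0$ by the definition of $L^*$. Part 2 follows from subadditivity, and Part 3 from Jensen's inequality. ∎

The functional $\Phi$ is also $B$-Lipschitz in the $\ell_1$ norm, so all expectations of it below exist.

*Proof of Lemma 4.* Given the corpus, $h$ is independent of $Q$. By Part 2 of Fact 14,
$$(a+n)\,\mathbb E\,\ell(h,Q)=a\,\mathbb E\,\ell(h,D)+\mathbb E\,\ell(h,N_1)+\mathbb E\,\ell(h,N_2).$$
Now substitute $\mathbb E\,\Gamma(Q)=n_1\mathbb E\,\ell(h,Q)-\mathbb E\,\ell(h,N_1)$. ∎

## B Proof of the Key Inequality

We first prove Lemma 7 for a sample of random size, and then fix the size.

### B.1 Splitting a Negative Binomial Sample

For $t>0$, let $Y^t$ have coordinates $Y^t_z\sim\mathrm{Poisson}(tX_z)$, independent given $X$. Put $\theta:=t/(1+t)$. Unconditionally, the coordinates are independent and
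$$\mathbb E\,w^{Y^t_z}=(1+t(1-w))^{-aD(z)}=\exp\Big(aD(z)\sum_{j\ge1}\frac{\theta^j}{j}(w^j-1)\Big).$$
So $Y^t_z$ is compound Poisson, and its jumps of size $j$ have intensity $aD(z)\theta^j/j$.

From now on let $t:=1/2047$, so that $\theta=2^{-11}$. We compare $8Y^t$ with $Y^1$.

- In $8Y^t_z$, jumps of size $8j$ have intensity $aD(z)\,2^{-11j}/j$.
- In $Y^1_z$, jumps of size $8j$ have intensity $aD(z)\,2^{-8j}/(8j)$, which is at least as large.

Hence $Y^1$ has the same law as $8Y^t+Y'$, where $Y'$ is independent of $Y^t$. Comparing means gives $\mathbb E\,Y'=(1-8t)aD$. Therefore
$$
\begin{aligned}
2a\psi&=2\,\mathbb E\,\Phi(X)\\
&\ge\mathbb E\,\Phi(aD+Y^1)\\
&\ge\mathbb E\,\Phi\big(aD+(1-8t)aD+8Y^t\big)\\
&\ge8\,\mathbb E\,\Phi\big(\tfrac a4D+Y^t\big).
\end{aligned}\tag{2}
$$
The first step uses homogeneity and Part 1 of Fact 14. The second uses Jensen's inequality and the Gamma–Poisson posterior mean $\mathbb E[X\mid Y^1]=(aD+Y^1)/2$. The third uses Jensen's inequality over $Y'$. The last uses Parts 1 and 2 of Fact 15.

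### B.2 Fixing the Sample Size

Let $K:=|Y^t|$. Given $X$, the law of $K$ depends only on $|X|$, so $K$ is independent of $Q$. Thus, given $K=j$, the vector $Y^t$ has the law of $N^{(j)}$. Define
$$\phi_j:=\mathbb E\,\Phi\big(\tfrac a4D+N^{(j)}\big),\qquad \phi:=\mathbb E\,\Phi\big(\tfrac a2D+N^{(k)}\big).$$
All of these numbers are nonnegative, by Part 3 of Fact 15. Eq. (2) states that
$$\sum_j\Pr[K=j]\,\phi_j\le a\psi/4 .$$

Fix $j$ with $k\le j\le a/4$, and put $c:=(a+j)/(a+k)\in[1,5/4]$. Part 2 of Fact 14 gives
$$\mathbb E[N^{(j)}\mid N^{(k)}]=cN^{(k)}+(c-1)aD .$$
Also $a/4+(c-1)a\le a/2\le ca/2$. By Jensen's inequality and Fact 15,
$$\phi_j\ge\mathbb E\,\Phi\big(cN^{(k)}+\tfrac{ca}2D\big)=c\,\phi\ge\phi .$$

It remains to show that $K$ usually lies in this range. Its mean is $\nu=at\ge4k$ and its variance is $\nu(1+t)$. The inequalities of Chebyshev and Markov give
$$\Pr[K\le k-1]\le\frac{\nu(1+t)}{(3\nu/4+1)^2}\le\frac{1+t}3,\qquad \Pr[K>a/4]\le4t .$$
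So $\Pr[k\le K\le a/4]\ge1/2$. Hence $\phi/2\le a\psi/4$, which proves Lemma 7. ∎

## C Proper Learners

### C.1 Proof of Lemma 8

We have $\mathbb E\,\ell(h,Q)-L^*(D)=\mathbb E\,\mathrm{exc}(Q)-\psi$. Subtract $(a+n_2)L^*(D)$ from both sides of Lemma 4 to obtain
$$
\begin{aligned}
(a+n_2)\big(\mathbb E\,\mathrm{exc}(Q)-\psi\big)+\mathbb E\,\Gamma(Q)
&=ae+\mathbb E\,[\ell(h,N_2)-n_2L^*(D)]\\
&\ge\tfrac a2e-\mathbb E\,\Phi\big(\tfrac a2D+N_2\big)\\
&\ge\tfrac a2e-\tfrac a2\psi .
\end{aligned}
$$
The second step uses $h\in\mathcal H$ and Definition 6. The third uses Lemma 7, since $N_2$ has the law of $N^{(n_2)}$. Rearranging and using $\psi\ge0$ gives the claim. ∎

### C.2 Proof of Theorem 9

Set $a:=2^{13}n_2$ and $m:=1+\lfloor2\lambda\rfloor$, with $\lambda$ as in Eq. (1). By Markov's inequality, $\Pr[T\le m]\ge1/2$.

Define a learner on $m$ documents as follows.

1. Draw a pattern for $n$ draws, conditioned on $T\le m$.
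2. Use the input documents as the fresh samples.
3. Run the protected learner on the resulting corpus.

This learner is proper, and its definition does not involve $D$.

Fix any $D$. Without the conditioning in Step 1, the excess risk on $D$ would be the quantity $e$ of Lemma 8. That lemma gives $e\le2(1+2^{-13})\epsilon$. Since $\ell(h,D)-L^*(D)$ is always nonnegative, conditioning on an event of probability at least $1/2$ at most doubles its mean. So the new learner is $5\epsilon$-accurate. Finally, $m\le1+2^{14}n_2\log(1+n/n_2)$.

For the converse, a learner that ignores $S_1$ has $\Gamma(D)=0$ for all $D$. ∎

### C.3 Proof of Theorem 10

Fix $D$ and set $a:=2^{13}m$. View the learner as one with $n_1=0$ and $n_2=m$. Its exposure is then zero, so Lemma 8 gives
$$\psi\le2(1+2^{-13})\epsilon .\tag{3}$$

Next we compare an independent sample with a resampled one. Let $y_1,\dots,y_m$ be independent draws from $D$, and let $N=\sum_j\delta_{y_j}$. Given the pattern, $N^{(m)}$ has the law of $\sum_jc_j\delta_{y_j}$, for some fixed integers $c_j\ge0$ with sum $m$. Permuting the $c_j$ does not change this law, and the average over all permutations is $N$. By convexity and Lemma 7,
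$$\mathbb E\,\Phi\big(\tfrac a2D+N\big)\le\mathbb E\,\Phi\big(\tfrac a2D+N^{(m)}\big)\le\tfrac a2\psi .$$

Now run the learner on $y_1,\dots,y_m$. Since $h\in\mathcal H$,
$$mL^*(D)-\mathbb E\,\ell(h,N)\le\mathbb E\,\Phi\big(\tfrac a2D+N\big)+\tfrac a2\,\mathrm{exc}(D)\le\tfrac a2(\psi+\epsilon).$$
Add $m\cdot\mathrm{exc}(D)\le m\epsilon$ and apply Eq. (3). The total is at most $(1+1.51\cdot2^{13})\epsilon m\le2^{14}\epsilon m$. ∎

## D Exposure Transfer Is Accurate and Protected

We prove Theorem 11. By Theorem 10, the total generalization gap of $\mathcal A_0$ is at most $\Gamma_0:=2^{14}\epsilon m$. The assumption on $n_2$ gives
$$k\ge n_2/2,\qquad 6r\Gamma_0\le gk/4 .\tag{4}$$

Let $t:=D(F)$. Given $F$, Step 3 is used with probability $t^r$. Write
$$\ell(q,z)=b(z)+\kappa N_1(z)\mathbf 1[z\notin F]+\log|s| .\tag{5}$$
The term $b$ depends on which step is used.

- In Step 2, $b(z)=\ell(h,z)-g\,\mathbf 1[z\in F]$, and $h$ is independent of $S_2$.
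- In Step 3, $b(z)=B_0-g$ on $F$ and $b(z)=\ell(h_0,z)$ elsewhere.

### D.1 Accuracy

We bound the three terms of Eq. (5) under $z\sim D$.

**First term.** Condition on $S_2$. In Step 2, the mean of $b$ is at most $L^*(D)+\epsilon-gt$. In Step 3, it is at most $L^*(D)-gt+(1-t)B$, because $L^*(D)\ge B_0$. Since $t^{r-1}(1-t)\le1/r$,
$$t^r(1-t)B\le tB/r\le gt/2 .$$
So the first term contributes at most $L^*(D)+\epsilon-\frac g2\,\mathbb E\,t$.

**Second term.** Its mean is
$$\kappa n_1\sum_zD(z)^2(1-D(z))^k\le\frac g2\sum_zD(z)\big(1-(1-D(z))^k\big)=\frac g2\,\mathbb E\,t .$$
Here we used $\kappa n_1=gk/2$ and $kp(1-p)^k\le\Pr[\mathrm{Bin}(k,p)\ge1]$.

**Third term.** In both steps, $s(z)\le e^{g-B_0}$ on $F$ and $s(z)\le h(z)$ elsewhere. So $|s|\le1+ke^{-B_0/2}\le1+\epsilon$, and $\log|s|\le\epsilon$.

Adding the three bounds gives $\mathrm{exc}(D)\le2\epsilon$.

### D.2 Exposure

Exposure is linear in the loss, so we again take the terms of Eq. (5) one at a time, conditioning on $S_2$. A term contributes zero if it is constant in $z$, or if it does not depend on $S_1$. This disposes of $\log|s|$, of the bonus on $F$, and of $b$ in Step 3.

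In Step 2, the term $\ell(h,z)$ contributes at most $\Gamma_0$, because the unused copyrighted documents are independent of $h$. Step 2 has probability $\mathbb E[1-t^r]\le r\,\mathbb E[1-t]=rU_k(D)$.

The penalty contributes
$$\kappa\sum_{z\notin F}\big(n_1D(z)\,\mathbb E N_1(z)-\mathbb E N_1(z)^2\big)=-\kappa n_1\sum_{z\notin F}D(z)(1-D(z)).$$
Averaging over $F$, we obtain
$$\Gamma(D)\le r\Gamma_0\,U_k(D)-\frac{gk}2\,U_{k+1}(D).\tag{6}$$

We claim that $U_k\le6U_{k+1}$. Documents with $D(z)\le1/2$ contribute at most $2U_{k+1}$ to $U_k$. At most one document has mass $1-\sigma>1/2$, and it contributes at most $\sigma^k$. In that case all other documents have mass at most $\sigma$, so
$$U_{k+1}\ge\sigma(1-\sigma)^{k+1}\ge\sigma^k/4 .$$
This proves the claim.

Combining the claim with Eq. (4) and Eq. (6) gives
$$\Gamma(D)\le-\frac{gk}4\,U_{k+1}(D)\le-\frac{B_0n_2}{16}\,U_{n_2}(D),$$
where the last step uses $k\ge n_2/2$ and $k+1\le n_2$. ∎

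## E Lower Bounds for Arbitrary Language Models

We prove Theorem 12. The set $Z$ is finite, since models in $\mathcal H$ give every document mass at least $e^{-B}$. Accuracy on $D$ forces the expected loss to be finite for every corpus and every document in the support of $D$. So Lemma 4 applies, although the learner's loss need not be bounded by $B$.

Log loss is nonnegative and $L^*$ is concave. Hence Lemma 4 gives
$$a\,\mathbb E\,\ell(h,D)\le(a+n_2)\big(L^*(D)+\epsilon\big)+\mathbb E\,\Gamma(Q).\tag{7}$$

**Proof of Part 1.** Take $a:=2n_2B/\epsilon$. Since $L^*(D)+\epsilon\le2B$, Eq. (7) gives $\mathbb E\,\ell(h,D)\le L^*(D)+2\epsilon$.

Let $m:=\lceil2\lambda+\log(B/\epsilon)\rceil$. By Eq. (1) and a Chernoff bound,
$$\Pr[T>m]\le\exp\big((\exp(1)-1)\lambda-m\big)\le\epsilon/B .$$

Define a learner on $m$ documents that first draws a pattern. If $T\le m$, it builds the resampled corpus from its input and runs the protected learner. Otherwise it outputs a fixed member of $\mathcal H$. The fallback adds at most $B\Pr[T>m]\le\epsilon$ to the risk. Therefore
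$$m^+(3\epsilon)\le m=O\big((n_2B/\epsilon)\log(1+n)\big).$$

**Proof of Part 2.** Take $D$ uniform on $Z$ and $a:=n_2$. The quantity $\mathbb E\,U_{n_2}(Q)$ is the probability that draw $n_2+1$ differs from all earlier draws. By Part 3 of Fact 14, it is at least $\frac12(1-n_2/|Z|)\ge\frac14$.

The left side of Eq. (7) is nonnegative, so we may assume $K\ge0$ and conclude that
$$K/4\le-\mathbb E\,\Gamma(Q)\le4Bn_2 .$$
This gives $K\le16Bn_2$. ∎

## F Softmax Regression

We prove Theorem 13.

### F.1 Definitions

Let $A_z$ denote row $z$ of $A$. Let $\Lambda(x):=\log\sum_z\exp\langle A_z,x\rangle$, $\mu:=\nabla\Lambda$ and $I:=\nabla^2\Lambda\succ0$. Let $x$ be the true parameter, $\hat x$ the learner's output, and $u:=\hat x-x$.

The excess loss is $\Lambda(x+u)-\Lambda(x)-\langle\mu(x),u\rangle$. Uniformly on our compact sets, it is $\Omega(\|u\|^2)$ and it equals $\frac12u^\top Iu+O(\|u\|^3)$.

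Define the scores $s_j:=\sum_{z\in S_j}(A_z-\mu(x))$ and $s:=s_1+s_2$. The exposure equals $\mathbb E\langle u,s_1\rangle$.

Let the columns of $J\in\mathbb R^{d\times d_0}$ be an orthonormal basis of the source subspace. With $I=I(x)$, set
$$W:=J(J^\top IJ)^{-1}J^\top I,\qquad \xi_0:=W^\top s/n,\qquad \xi_1:=s_1/n_1-\xi_0 .$$
Then $W^2=W$, $W^\top I=IW$ and $\operatorname{tr}W=d_0$. Since $s_1$ and $s_2$ are independent with covariances $n_1I$ and $n_2I$,
$$\mathbb E\,\xi_0^\top I^{-1}\xi_0=\frac{d_0}n,\qquad \mathbb E\,\xi_0^\top I^{-1}\xi_1=0,\qquad \mathbb E\,\xi_1^\top I^{-1}\xi_1=\frac d{n_1}-\frac{d_0}n .\tag{8}$$

### F.2 Lower Bound

We may assume that the worst-case risk is $O(1/n)$, so that $\mathbb E\|u\|^2=O(1/n)$. Draw $x=Jy$, where $y$ has density $\pi(y)\propto(R^2-\|y\|^2)_+^2$. This density vanishes on the boundary and has finite Fisher information.

Put $v:=(J^\top IJ)^{-1}J^\top I(\hat x-Jy)$, so that $Jv=Wu$. For fixed $\hat x$, we have $\operatorname{div}_yv=-d_0+O(\|u\|)$. Integration by parts in $y$ gives
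$$\mathbb E\langle v,\,J^\top s+\nabla\log\pi\rangle=d_0+O(\mathbb E\|u\|).$$
The term with $\nabla\log\pi$ is $O(n^{-1/2})$ by Cauchy–Schwarz. Combining this with the exposure constraint gives
$$n\,\mathbb E\langle u,\xi_0\rangle=d_0+o(1),\qquad n\,\mathbb E\langle u,\xi_1\rangle\le\Gamma/\varphi-d_0+o(1).\tag{9}$$

Let $u':=u\,\mathbf 1[\|u\|\le n^{-1/4}]$. We have $\Pr[u'\ne u]=O(n^{-1/2})$ and $\mathbb E\|\xi_j\|^4=O(n^{-2})$. Hölder's inequality gives $\mathbb E\langle u-u',\xi_j\rangle=O(n^{-9/8})$. So Eq. (9) also holds for $u'$.

Apply Bessel's inequality to $Iu'$ and the orthogonal pair $\xi_0,\xi_1$, in the inner product of Eq. (8). Since $\Gamma/\varphi-d_0\le0$,
$$n\,\mathbb E\,u'^\top Iu'\ge d_0+\frac{(d_0-\Gamma/\varphi)^2}{d/\varphi-d_0}-o(1).$$
The average excess risk is at least $(\frac12-o(1))\,\mathbb E\,u'^\top Iu'$. This proves the lower bound.

### F.3 Upper Bound

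Let $x_0$ be the maximum likelihood estimate over the source subspace, computed from the whole corpus. Let $\hat\mu_1$ be the mean of $A_z$ over $S_1$. Output
$$\hat x:=x_0-\beta\,I(x_0)^{-1}\big(\hat\mu_1-\mu(x_0)\big),\qquad \beta:=\frac{\varphi d_0-\Gamma}{d-\varphi d_0}.$$
If this is undefined or has norm larger than $2R$, output $0$.

Let $\zeta:=\|s_1\|/n_1+\|s_2\|/n_2$. By Hoeffding's inequality, $\zeta$ is below any fixed constant except with probability $e^{-\Omega(n)}$. For small $\zeta$, the inverse function theorem applied to $J^\top\mu(x_0)=J^\top(\mu(x)+s/n)$ gives $x_0-x=I^{-1}\xi_0+O(\zeta^2)$. Therefore
$$u=I^{-1}(\xi_0-\beta\xi_1)+O(\zeta^2),$$
uniformly over the sources.

We have $\mathbb E\zeta^3=O(n^{-3/2})$ and $s_1=n_1(\xi_0+\xi_1)$. By Eq. (8), the exposure is
$$\varphi d_0-\beta(d-\varphi d_0)+o(1)=\Gamma+o(1),$$
and $n$ times the excess risk is
$$\frac{d_0}2+\frac{\beta^2}2\Big(\frac d\varphi-d_0\Big)+o(1).$$
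Substituting the value of $\beta$ gives the formula in Theorem 13. ∎
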